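# Gradient Training Forgets Less Than It Drifts: A 3/2 Law for the Representation Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The representation discrepancy measures how much of the change in a hidden layer cannot be undone by a linear transformation. Kim, Kim and Sohn (2025) bounded it by a quantity of first order in the drift of the preceding layer, assuming that old and new weight matrices are linearly aligned. We improve this theorem in two steps. First, we remove the assumption and determine the exact worst-case bound. Second, we show that wide ReLU networks trained by gradient steps do better than first order. Suppose that training has total length τ, of which ε lies between the two snapshots. Then the relative discrepancy at every hidden layer is at most $\varepsilon\sqrt{\tau+\eta}$ up to logarithms, where η decays polynomially with the width. This holds for arbitrary tasks and losses, and for all τ below a constant independent of the width. We also prove that the rate $\varepsilon\sqrt\tau$ is optimal up to logarithms at every depth, and that it cannot follow from a bound on the norm of the weight change.

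## 1. Introduction

A network that learns tasks in sequence loses accuracy on the earlier ones (McCloskey & Cohen, 1989). Its hidden features move as well, but movement need not mean loss. Retraining a linear probe often restores much of the accuracy (Davari et al., 2022), and a linear map often restores much of the old features (Filus et al., 2026).

Kim et al. (2025) formalized this distinction through the *representation discrepancy* $D^k$, the error left at layer $k$ after the best linear alignment of two snapshots. Their main theorem assumes that each old weight matrix is a linear image of the new one, and states that

$$D^k\le \mu_tc_t\,R^k\,\frac{\omega^2+\omega}{\omega^2+1}.\tag{1}$$

Here $R^k$ is the size of the old representation, ω is the relative drift of layer $k-1$, and $\mu_t,c_t\ge1$ are data-dependent constants. For small drift, (1) is linear in ω. It therefore shows no benefit from aligning the drift that arrives from lower layers. We determine when such a benefit exists and how large it is.

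**Main Contributions:**

- **The exact worst case.** Theorem 1 needs no alignment assumption and is attained for all values of its parameters. Under the assumption of Kim et al., it gives $D^k\le R^k\min\{1,\mu_tc_t\omega\}$, which implies (1).
- **A higher-order bound for gradient training.** Theorem 2 gives $D^k/R^k=\tilde O(\varepsilon\sqrt{\tau+\eta})$ in a regime where (1) gives $O(\varepsilon)$. For wide networks and $\varepsilon\asymp\tau$, the exponent improves from $1$ to $3/2$. The aligning map is well conditioned.
- **Matching lower bounds.** Theorem 3 shows that $\varepsilon\sqrt\tau$ is attained up to logarithms at every depth. It also shows that general weight perturbations cause first-order discrepancy, so the gain comes from the structure of gradients.

## 2. Related Works

### 2.1 Continual Learning Theory

Guha & Lakshman (2024) bound the drift of the output by treating training as a weight perturbation of small norm. Kim et al. (2025) carry this approach over to aligned hidden layers, and (1) is the best bound on $D^k$ that we know of. Nakayama (2026) bounds the unaligned drift of hidden layers by the decrease in loss, and Kazanskii (2026) relates unaligned drift to margins.

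Our proofs use tools from the theory of wide networks (Jacot et al., 2018):

- The ReLU kernel and its power series are from Cho & Saul (2009) and Daniely et al. (2016). Its relation to the tangent kernel through differentiation appears in Simon et al. (2022).
- Separating backward from forward weights by Gaussian conditioning follows Arora et al. (2019) and Yang (2019).
- Concentrating distances in place of inner products is also used by Terjék & González-Sánchez (2025).
- Counting changed ReLU gates goes back to Du et al. (2019) and Allen-Zhu et al. (2019). For general perturbations of size τ in deep networks, the latter obtain a fraction of order $\tau^{2/3}$. We need, and prove, a nearly linear bound along gradient trajectories.

### 2.2 Representation Forgetting

Linear maps between snapshots are used in algorithms by Gu et al. (2023) and Gomez-Villa et al. (2024), and as a diagnostic by Filus et al. (2026). The evidence for them in these works is empirical. Guth et al. (2024) prove that wide random feature networks with the same limiting kernel agree up to a rotation in mean square. Our snapshots are linked by training, their kernels may differ, and our error is measured on the worst sample.

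## 3. Problem Setup

An $L$-layer ReLU network computes $u^0(x)=x$, $h^l(x)=W^lu^{l-1}(x)$ and $u^l(x)=\phi(h^l(x))$. Task $t$ has a set $X_t$ of $n_t$ inputs. A subscript $t$ denotes the network after that task, and $t'=t+\Delta t$. Unmarked norms are Euclidean or spectral. Throughout, $2\le k\le L$.

**Definition 1** (Kim et al., 2025). The size, the relative drift and the representation discrepancy are

$$R^k=\max_{x\in X_t}\|h_t^k(x)\|,\qquad \omega=\frac{\max_{x\in X_t}\|h_t^{k-1}(x)-h_{t'}^{k-1}(x)\|}{R^{k-1}},$$

$$D^k=\min_T\max_{x\in X_t}\|h_t^k(x)-Th_{t'}^k(x)\|.$$

We assume $R^k>0$. The layer cushion $\mu_t$ and the activation contraction $c_t$ (Arora et al., 2018) are the least constants for which $\|W_t^l\|\|u_t^{l-1}(x)\|\le\mu_t\|h_t^l(x)\|$ and $\|h_t^l(x)\|\le c_t\|u_t^l(x)\|$ hold on $X_t$, in all layers and all hidden layers respectively. We only need the smaller quantities

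$$\bar\mu=\frac{\|W_t^k\|A}{R^k}\le\mu_t,\qquad \bar c=\frac{R^{k-1}}{A}\le c_t,\qquad\text{where } A=\max_{x\in X_t}\|u_t^{k-1}(x)\|.$$

## 4. Proposed Quantities

### 4.1 Motivation

The assumption $TW_{t'}^k=W_t^k$ requires the new row space to contain the old one. This fails generically for a layer that reduces dimension, such as a classifier. We therefore measure the failure by an angle.

To go below first order we need two more quantities. One records how much gradient training has taken place. The other records how finely a network of a given width resolves the data.

### 4.2 Angle, Length and Resolution

**Definition 2** (Misalignment angle). Let Π be the orthogonal projection onto the row space of $W_{t'}^k$. Define $\theta\in[0,\pi/2]$ by $\sin\theta=\|W_t^k(I-\Pi)\|/\|W_t^k\|$.

The assumption of Kim et al. at layer $k$ says exactly that $\theta=0$.

We allow a linear head $H^q$ on each hidden layer $q$, with $H^{L-1}=W^L$. The other heads model layerwise losses. Ordinary training does not use them.

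**Definition 3** (Gradient run). For an index $a=(p,q,i,x')$, with $p\le q\le L-1$ and $x'$ a training input, let

$$g_a=\nabla_{W^p}\big(H^qu^q(x')\big)_i,$$

where $\phi'(0)=0$. A *step* adds a finite sum $\sum_j\alpha_jg_{a_j}$ to the hidden weights, with each gradient evaluated at the current or an earlier iterate. It also changes the heads by arbitrary matrices $\Delta H^q$. Its *length* is $\sum_j|\alpha_j|+\sum_q\|\Delta H^q\|$. A *gradient run* is a sequence of steps, and its length is the sum of their lengths.

The coefficients may depend on the initialization and on the whole history. Thus the definition covers SGD for any differentiable loss on the outputs, with momentum, norm clipping, replay or output distillation. For example, a cross-entropy SGD step with learning rate λ has length $O_L(\lambda)$ while the weight norms are bounded.

**Definition 4** (Resolution). Let $m$ be the width and $n$ the number of inputs in all tasks. A number $\eta\in(0,1]$ is a *resolution* of $X_t$ if there is a set $Z$ of unit vectors such that:

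- $|Z|\log(mn)\le m\eta^6$;
- each $x\in X_t$ is a nonnegative combination of points of $Z$ within distance η of $x$.

Suppose the inputs are unit vectors and $X_t$ lies in a subspace of dimension $d\ge2$. Then each of

$$\eta=\Big(\frac{n_t\log(mn)}m\Big)^{1/6}\qquad\text{and}\qquad\eta=28\Big(\frac{\log(mn)}m\Big)^{1/(d+5)}\tag{2}$$

is a resolution whenever it is at most 1 (Appendix A.4). The second choice allows far more samples than neurons.

## 5. Theory

### 5.1 Bounding the Representation Discrepancy

We begin with arbitrary pairs of networks.

**Theorem 1.** *Let $\psi=\arcsin\min\{1,\bar c\,\omega\}$. Any two snapshots satisfy*

$$D^k\le R^k\min\Big\{1,\ \bar\mu\,\sin\big(\min\{\theta+\psi,\pi/2\}\big)\Big\}.\tag{3}$$

*For all $\bar\mu,\bar c\ge1$, $\omega\ge0$ and $\theta\in[0,\pi/2]$, equality holds for some pair of networks with these values. When $\theta=0$, the pair can also be chosen with $\mu_t=\bar\mu$ and $c_t=\bar c$.*

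*Proof.* See Appendix A.1.

For $\theta=0$ we obtain $D^k\le R^k\min\{1,\mu_tc_t\omega\}$. This implies (1), because $(\omega^2+\omega)/(\omega^2+1)\ge\min\{1,\omega\}$. Any further improvement must use information on how the snapshots arose.

**Assumption 1.** All hidden layers have width $m$. The input dimension and the number of rows of each head are at most $m$. All inputs belong to a fixed set $X$ of $n$ unit vectors. The initial weights and heads have independent $N(0,2/m)$ entries.

From now on, $C$ and $c_0$ denote positive constants that depend only on $L$. Our main result is the following.

**Theorem 2.** *Suppose Assumption 1 holds. Fix a task $t$, a resolution η of $X_t$, and $\tau>0$ with $\tau+\eta\le c_0$. With probability at least $1-1/m$, the following holds simultaneously for all gradient runs whose length from initialization to snapshot $t'$ is at most τ. If the length between snapshots $t$ and $t'$ is ε, then every layer $k\ge2$ of width $m$ satisfies*

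$$D^k\le C\,R^k\,\varepsilon\sqrt{\tau+\eta}\,\log^C\!\frac1{\tau+\eta}.\tag{4}$$

*This bound is achieved by a matrix $T$ with $\|T-I\|\le1/3$.*

*Proof.* See Appendix A.2.

In this setting $\omega=O(\varepsilon)$, and that order is reached. For instance, a step $\varepsilon g_a$ in layer $k-1$ moves $h^{k-1}(x)$ by order ε whenever $\langle x,x'\rangle\ge1/2$. For such runs, (4) is smaller than both (1) and (3) by a factor $\tilde O(\sqrt{\tau+\eta})$.

The theorem restricts neither the number of steps nor their individual sizes. Since τ may be a constant, the features need not freeze as $m\to\infty$. The bound on $T$ means that an old linear probe transfers to the new snapshot with its norm increased by a factor of at most $4/3$.

The exponent has a simple source. For each scale $r$, we show that the velocity of the features equals a linear map of the initial features, of norm about $1/r$, plus a remainder of size about $\sqrt r$. After length τ the accumulated map has norm about $\tau/r$, so it can be undone once $r$ is somewhat larger than τ.

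The next theorem shows that this tradeoff is the right one.

**Theorem 3.** *Suppose Assumption 1 holds with $m\ge C$, input dimension at least 2, and $m$ rows in each head. Fix $2\le k\le L$. In each statement below, $X=X_t$ is a suitable fixed set of three inputs.*

*(a) Let $m^{-1/2}\le\tau\le c_0$ and $0<\varepsilon\le\tau/2$. With probability at least $1-1/m$, some gradient run of length at most τ, with length at most ε between the snapshots, has*

$$D^k\ge c_0R^k\,\varepsilon\sqrt\tau/\log^2m.$$

*(b) Let $m^{-1/2}\le\delta\le c_0$ and let $h_t$ be the initial network. With probability at least $1/2$, some weight change of Frobenius norm at most δ in each layer has $D^k\ge c_0R^k\delta$.*

*Proof.* See Appendix A.3.

For three inputs and $\tau\ge m^{-1/7}$, (2) gives $\eta\le\tau$. In that range, (a) matches (4) up to logarithms for every $\varepsilon\le\tau/2$. The run in (a) trains one layer at a time, and it uses auxiliary heads when $L>2$.

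Part (b) shows that the hypothesis of Guha & Lakshman and Kim et al., a bound on the Frobenius norm of the weight change, cannot yield a higher-order bound.

### 5.2 Evolution of Representation Discrepancy

The right side of (1) peaks at $\omega=1+\sqrt2$ and then falls towards $\mu_tc_tR^k$. By Theorem 1, the true worst-case curve for $\theta=0$ has no peak. It rises linearly until $\omega=1/(\mu_tc_t)$ and then stays at $R^k$.

For the dependence on width, Kim et al. assume that each task moves the weights by $O(m^{-\beta})$. At fixed depth their estimates give $D^k/R^k=O(\Delta t\,m^{-\beta})$. Measuring the movement by length gives a polynomial improvement.

**Corollary 1.** *Suppose Assumption 1 holds, $X_t$ lies in a subspace of dimension $d\ge2$, and $n\le m^{O(1)}$. Suppose each task is learned by a gradient run of length at most $\gamma m^{-\beta}$. Fix $d,L,\gamma$ and let $m$ be large. If $\gamma t'm^{-\beta}\le c_0$, then with probability at least $1-1/m$ every layer $k\ge2$ of width $m$ satisfies*

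$$\frac{D^k}{R^k}=\tilde O\Big(\Delta t\,m^{-\beta}\big(\sqrt{t+\Delta t}\;m^{-\beta/2}+m^{-1/(2d+10)}\big)\Big).$$

*Proof.* Apply Theorem 2 with $\tau=\gamma t'm^{-\beta}$, $\varepsilon\le\gamma\Delta t\,m^{-\beta}$ and the second resolution in (2). ∎

When the first term dominates and $\Delta t\ge t$, the bound grows as $\Delta t^{3/2}$.

## 6. Conclusion

We determined the exact worst-case representation discrepancy without an alignment assumption. We then showed that gradient training of wide networks obeys the higher-order rate $\varepsilon\sqrt\tau$, which is optimal up to logarithms.

Theorem 2 has limits. It requires small total length and a width that is large relative to the complexity of the data. It does not cover coordinatewise preconditioning or weight penalties. We have not optimized the dependence on $L$, and we do not claim that the exponents in (2) are optimal.

## A. Proofs

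### A.1 Proof of Theorem 1

**Upper bound.** The choice $T=0$ gives $D^k\le R^k$. Since $\bar\mu\ge1$, it remains to prove $D^k\le\|W\|A\sin(\theta+\psi)$ when $\theta+\psi<\pi/2$, where $W=W_t^k$. We use a shrunken inverse, in the spirit of optimal recovery (Melkman & Micchelli, 1979):

$$T=\lambda W(W_{t'}^k)^+,\qquad\lambda=1-\tan\theta\tan\psi\in(0,1].$$

Write $u=u_t^{k-1}(x)$ and $u+e=u_{t'}^{k-1}(x)$. Then $\|u\|\le A$ and $\|e\|\le\omega R^{k-1}=A\sin\psi$. The residual is $W(I-\lambda\Pi)u-\lambda W\Pi e$.

For a unit vector ξ, put $w=W^\top\xi/\|W\|$ and $B=\|(I-\Pi)w\|^2$. Then $B\le\sin^2\theta$ and $\|\Pi w\|^2\le1-B$. Hence the inner product of ξ with the residual is at most $\|W\|A\,G(B)$, where

$$G(B)=\sqrt{(1-\lambda)^2(1-B)+B}+\lambda\sin\psi\sqrt{1-B}.$$

If $\theta=0$, then $B=0$ and $G(0)=\sin\psi$. Otherwise, $G$ is concave and

$$G'(\sin^2\theta)=\frac\lambda2\Big(\frac{(2-\lambda)\cos\psi}{\sin\theta}-\frac{\sin\psi}{\cos\theta}\Big)>0,$$

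because $\cos(\theta+\psi)>0$. Therefore

$$G(B)\le G(\sin^2\theta)=\frac{\sin\theta}{\cos\psi}+\cos(\theta+\psi)\tan\psi=\sin(\theta+\psi).$$

**Equality.** Take $k=L=2$. Put $\varphi=\min\{\psi,\pi/2-\theta\}$ and $\sigma=\min\{1/\bar\mu,\sin(\theta+\varphi)\}$. Let

$$z_1=\big(1,-\sqrt{\bar c^2-1},0,0\big),\qquad z_2=\frac{\sigma}{\sin(\theta+\varphi)}(0,0,\sin\varphi,\cos\varphi).$$

If $\theta=0$, use $z_2=(0,0,\sigma,0)$ instead. The inputs are $x_i=\|z_i\|e_i\in\mathbb R^2$, with $x_2$ omitted if $\sigma=0$. Define the first layers by

$$W_t^1x_i=z_i,\qquad W_{t'}^1x_1=z_1,\qquad W_{t'}^1x_2=z_2-\bar c\,\omega e_3.$$

Let $W_t^2$ have rows $(1/\bar\mu,0,0,0)$ and $(0,0,\cos\theta,\sin\theta)$. Let $W_{t'}^2$ have the same first row and second row $(0,0,1,0)$.

Then $A=\|W_t^2\|=1$, $R^1=\bar c$ and $R^2=1/\bar\mu$, and the drift and angle are as prescribed. The third coordinate of $z_2$ is at most $\bar c\,\omega$, so $h_{t'}^2(x_2)=0$, whereas $\|h_t^2(x_2)\|=\sigma$. Thus $D^2\ge\sigma$, which is the right side of (3).

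If $\theta=0$, then $\mu_t=\bar\mu$ and $c_t=\bar c$, since $W_t^1$ has orthonormal columns and $x_2$ contributes ratios equal to 1. ∎

### A.2 Proof of Theorem 2

The proof has five parts: (1) describe the initial network, (2) decouple the feature velocities from the gates, (3) express the velocities linearly in the features, (4) control the velocities during training, and (5) invert the accumulated map.

Put $\rho=\tau+\eta$ and $\varsigma=\sqrt{\log(mn)/m}$, so that $\sqrt{|Z|}\,\varsigma\le\rho^3$. The symbol $\lesssim$ hides factors $C\log^C(1/\rho)$.

"With high probability" (w.h.p.) means failure probability at most $(mn)^{-C_1}$, where $C_1$ can be made large by adjusting the other constants. We use polynomially many such events in $mn$, so they all hold together with probability at least $1-1/m$. They do not depend on the run.

Quantities without a time subscript refer to the initialization. The gate matrix is $Q^l(x)=\operatorname{diag}(\mathbf 1[h^l(x)>0])$. We write $\mathcal G[f]$ for the Gram matrix of a family $f(x)$ and $\circ$ for the entrywise product. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix preserves the order $\preceq$.

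Call $y\in\mathbb R^m$ *flat* if $y=y'+y''$ with $\|y'\|_\infty\lesssim m^{-1/2}$ and $\|y''\|\lesssim\rho$. The restriction of a flat vector to any set $J$ of coordinates satisfies

$$\|y_J\|\lesssim\sqrt{|J|/m}+\rho.\tag{5}$$

We use the following fact repeatedly.

**(G)** If $y\sim N(0,\sigma^2I/m)$ with $\sigma\lesssim1$, and $M$ is a fixed matrix, then w.h.p. $y$ is flat and $\|My\|\lesssim\varsigma\|M\|_F$.

Indeed, clipping the coordinates at $2\sigma\sqrt{\log(1/\rho)/m}$ has expected squared error at most $\sigma^2\rho^2$, and $\mathbb E\|My\|^2=\sigma^2\|M\|_F^2/m$. Both claims then follow from Gaussian concentration.

#### A.2.1 Describing the Initial Network

Let

$$\kappa(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi},\qquad\text{so that}\qquad\kappa'(s)=1-\frac{\arccos s}{\pi}.$$

The Taylor coefficients of κ are nonnegative, $\kappa(1)=\kappa'(1)=1$, and $s\le\kappa(s)\le(1+s)/2$ on $[-1,1]$. Define the positive semidefinite kernels

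$$K^0(x,z)=\langle x,z\rangle,\qquad K^l=\kappa(K^{l-1}),\qquad\Gamma^l(x,z)=\tfrac2m\operatorname{tr}\big(Q^l(x)Q^l(z)\big).$$

**Lemma 1.** *W.h.p., all weights and heads have norm at most 4, and the following hold on $X\cup Z$ for every hidden layer $l$ and every layer $k$ of width $m$.*

1. *Entrywise up to $O(\varsigma)$, we have $\mathcal G[u^l]=K^l$, $\Gamma^l=\kappa'(K^{l-1})$ and $\mathcal G[h^k]=2K^{k-1}$.*
2. *For every $r\ge\rho$, at most $Cmr$ coordinates satisfy $|h_j^l(x)|\le r/\sqrt m$.*
3. *For $x\ne z$, the vector $(h^l(x)-h^l(z))/\|x-z\|$ is flat.*
4. *We have $\operatorname{tr}Q^l(x)\ge m/4$. If $\|x-z\|\le\rho$, then $Q^l(x)$ and $Q^l(z)$ differ in at most $Cm\rho$ entries.*

*Proof.* The norm bound is standard. For part 1, condition on the lower layers. Let $y,y'$ be the normalized inputs to layer $l$, at distance δ. The quantities $\|\phi(W^ly)\|$, $\|\phi(W^ly')\|$ and $\|\phi(W^ly)-\phi(W^ly')\|$ are 2-Lipschitz in $W^l$. So they lie within $O(\varsigma)$ of their root mean squares, which are $1$, $1$ and

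$$\Psi(\delta)=\sqrt{2-2\kappa(1-\delta^2/2)}.$$

Since $\Psi(\delta)\ge\delta/\sqrt2$, we have $0\le\Psi'\le\sqrt2$. By induction, all norms $\|u^l(x)\|$ are $1+O(\varsigma)$, and all distances between normalized activations are $\sqrt{2-2K^l}+O(\varsigma)$.

For $l\ge1$ these distances are at most $\sqrt2$, so the angles are also accurate to $O(\varsigma)$. For $l=0$ they are exact. Hoeffding's inequality now gives the claim for $\Gamma^l$, and Bernstein's inequality gives it for $h^k$.

Part 2 follows from Chernoff's bound at dyadic values of $r$. Part 3 follows from (G), because $\|u^{l-1}(x)-u^{l-1}(z)\|\le C\|x-z\|$. For part 4, part 1 gives $\Gamma^l(x,x)=1+O(\varsigma)$. It also shows that the fraction of differing gates is $\arccos(K^{l-1}(x,z))/\pi+O(\varsigma)$, and $K^{l-1}\ge K^0$ entrywise. ∎

#### A.2.2 Decoupling the Velocities from the Gates

Fix $a=(p,q,i,x')$. Backpropagation gives $g_a=Q^p(x')b^pu^{p-1}(x')^\top$, where

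$$b^q=(H^q)^\top e_i,\qquad b^{l-1}=(W^l)^\top Q^l(x')b^l.$$

Let $v^l(x)=v_a^l(x)$ be the velocity of $h^l(x)$ in the direction $g_a$. It vanishes for $l<p$, and

$$v^p(x)=\langle u^{p-1}(x'),u^{p-1}(x)\rangle\,Q^p(x')b^p,\qquad v^l(x)=W^lQ^{l-1}(x)v^{l-1}(x)\quad(l>p).$$

**Lemma 2.** *Fix $Y\subset X\cup Z$ with $x'\in Y$ and $|Y|\le|Z|+1$. W.h.p., the vectors $b^l$ for $p\le l\le q$ are flat. Moreover, for $p\le l\le L-1$ and $x\in Y$, the vector $v^l(x)$ is flat, and there are vectors $y^l(x)$ with $\|Q^l(x)v^l(x)-y^l(x)\|\lesssim\rho$ such that, on $Y$,*

$$\mathcal G[y^l]\preceq\Lambda\,\mathcal G[u^{p-1}]\circ\Gamma^p\circ\cdots\circ\Gamma^l+E,\qquad\Lambda\lesssim1,\quad\|E\|_{\max}\lesssim\varsigma.\tag{6}$$

*Proof.* **Conditioning on the forward passes.** Let $\mathcal F$ be generated by the hidden preactivations on $Y$. Let $P_l$ project onto the span of $\{u^l(x):x\in Y\}$. With independent copies $\hat W^l$ of the weights, put

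$$\tilde W^l=W^l(I-P_{l-1})+\hat W^lP_{l-1}.$$

Given the lower layers, $\tilde W^l$ has the original Gaussian law and is independent of $W^lP_{l-1}$. The forward passes on $Y$ use $W^l$ only through $W^lP_{l-1}$. By induction, the matrices $\tilde W^l$ and $H^q$ are mutually independent and independent of $\mathcal F$. The gates on $Y$, the projections $P_l$ and the matrices $W^lP_{l-1}$ are $\mathcal F$-measurable. Also, $W^l-\tilde W^l=(W^l-\tilde W^l)P_{l-1}$. We condition on $\mathcal F$ from now on.

**The backward pass.** Define $\tilde b^l$ like $b^l$, with $\tilde W$ in place of $W$ and the same gates. Given the higher layers, $\tilde b^l$ is an isotropic Gaussian vector, so (G) applies to it. We have

$$b^{l-1}-\tilde b^{l-1}=(W^l)^\top Q^l(x')(b^l-\tilde b^l)+(W^lP_{l-1})^\top Q^l(x')\tilde b^l-P_{l-1}\tilde b^{l-1}.$$

The matrices in the last two terms are $\mathcal F$-measurable and have Frobenius norm at most $4\sqrt{|Y|}$. By (G), both terms are $\lesssim\varsigma\sqrt{|Y|}\lesssim\rho$. Hence $\|b^l-\tilde b^l\|\lesssim\rho$, and $b^l$ is flat.

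**Removing the remaining dependence.** For $p<l\le q$, let $\nu^l$ be the unit vector along $Q^l(x')\tilde b^l$. It has the law of $Q^l(x')g/\|Q^l(x')g\|$ with $g\sim N(0,I/m)$. The denominator is at least $1/4$ w.h.p. by Lemma 1(4). So both conclusions of (G) hold for $\nu^l$.

With independent $\xi^l\sim N(0,2I/m)$, set

$$\bar W^l=(I-\nu^l\nu^{l\top})\tilde W^l+\nu^l\xi^{l\top},\qquad\zeta^l=\tilde W^{l\top}\nu^l-\xi^l.$$

Then $\tilde W^l=\bar W^l+\nu^l\zeta^{l\top}$, and $\|\zeta^l\|\le C$ w.h.p. For $l>q$, set $\bar W^l=\tilde W^l$ and $\nu^l=\zeta^l=0$.

Let clip denote coordinatewise clipping at $C\sqrt{\log(1/\rho)/m}$. Define $y^l(x)=Q^l(x)\bar v^l(x)$, where

$$\bar v^p(x)=\langle u^{p-1}(x'),u^{p-1}(x)\rangle\operatorname{clip}\big(Q^p(x')\tilde b^p\big),$$

$$\bar v^l(x)=\bar W^ly^{l-1}(x)+\langle\zeta^l,y^{l-1}(x)\rangle\operatorname{clip}(\nu^l)\qquad(l>p).$$

The matrix $\bar W^l$ has independent $N(0,2/m)$ entries and is independent of the family $y^{l-1}$. For $l>q$ this is immediate. For $l\le q$, that family is determined by $\tilde b^{l-1}$ and $(\tilde W^j,\xi^j)_{j<l}$. Given $\tilde b^l$, the vector $\tilde b^{l-1}$ is a fixed multiple of $\tilde W^{l\top}\nu^l$, which is the component resampled in $\bar W^l$.

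By induction and (G), $\bar v^l(x)$ is flat and $\|P_ly^l(x)\|\lesssim\rho$. Moreover, $\|v^p-\bar v^p\|\lesssim\rho$, and

$$v^l-\bar v^l=W^lQ^{l-1}(v^{l-1}-\bar v^{l-1})+(W^l-\tilde W^l)P_{l-1}y^{l-1}+\langle\zeta^l,y^{l-1}\rangle\big(\nu^l-\operatorname{clip}\nu^l\big).$$

Thus $\|v^l-\bar v^l\|\lesssim\rho$. This proves the claims on flatness and approximation.

**The Gram matrix.** For vectors $w,\zeta$ and any family $f$, the Schur product theorem gives

$$\mathcal G\big[\langle\zeta,f(x)\rangle Q^l(x)w\big]\preceq\tfrac m2\|w\|_\infty^2\|\zeta\|^2\;\Gamma^l\circ\mathcal G[f].$$

This proves (6) for $l=p$. For $l>p$ it bounds the contribution of the second term of $\bar v^l$. For the first term, independence and Bernstein's inequality give

$$\big\|\mathcal G[Q^l\bar W^ly^{l-1}]-\Gamma^l\circ\mathcal G[y^{l-1}]\big\|_{\max}\lesssim\varsigma.$$

Since $\mathcal G[f+f']\preceq2\mathcal G[f]+2\mathcal G[f']$ and $\|\Gamma^l\|_{\max}\le2$, (6) follows by induction. ∎

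We apply Lemma 2 to every index $a$, with $Y=Z\cup\{x'\}$ and with $Y=\{x,x'\}$ for each $x\in X$. In particular, all velocities are flat on $X\cup Z$.

#### A.2.3 Expressing the Velocities Linearly in the Features

**Lemma 3.** *Let layer $k$ have width $m$. Let $f(x)$ be either $Q^{k-1}(x)v_a^{k-1}(x)$ or $u^{k-1}(x)$. On the events above, for every $r\in[\rho,1/2]$ there is a matrix $S$ with*

$$\|S\|\lesssim1/r,\qquad\max_{x\in X_t}\|f(x)-Sh^k(x)\|\lesssim\sqrt r.$$

*Proof.* **Comparing kernels on $Z$.** Consider the first choice of $f$. We may assume $p<k$, since otherwise $f=0$. Let $F(s)=\sum_jF_js^j$ be the $(k-p)$-fold composition of κ. Then $F_j\ge0$ and $\sum_jjF_j=1$. With $K=K^{p-1}$, the chain rule gives

$$K^{k-1}=\sum_jF_jK^{\circ j},\qquad\Theta:=K\circ\kappa'(K^{p-1})\circ\cdots\circ\kappa'(K^{k-2})=\sum_jjF_jK^{\circ j}.$$

Splitting the second sum at $j=r^{-2}$ gives $\Theta\preceq r^{-2}K^{k-1}+B$, where $B\succeq0$ has diagonal entries $\sum_{j>r^{-2}}jF_j$.

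Put $s=1-r^2$. Since $\kappa(s)\ge s$ and $\kappa'$ is increasing, $F'(s)\ge\kappa'(s)^L$. Therefore

$$(1-e^{-1})\sum_{j>r^{-2}}jF_j\le\sum_jjF_j(1-s^j)=1-sF'(s)\le Cr.$$

By (6) and Lemma 1(1), on $Z$ we have

$$\mathcal G[y^{k-1}]\preceq\tfrac12\Lambda r^{-2}\mathcal G[h^k]+\Lambda B+E',\qquad\|E'\|_{\max}\lesssim r^{-2}\varsigma.$$

The symmetric matrix $E'$ satisfies $E'\preceq|E'|:=(E'^2)^{1/2}$, and

$$|E'|_{zz}\le\sqrt{(E'^2)_{zz}}\le\sqrt{|Z|}\,\|E'\|_{\max}\lesssim\rho^3/r^2\le r.$$

Hence $\mathcal G[y^{k-1}]\preceq M^2\mathcal G[h^k]+\mathcal G[e]$ for a number $M\lesssim1/r$ and vectors $e(z)$ with $\|e(z)\|\lesssim\sqrt r$.

**Factorization.** As in Douglas (1966), this inequality says that $(Mh^k(z),e(z))\mapsto y^{k-1}(z)$ extends to a linear contraction $(S_1,S_2)$. Take $S=MS_1$. Then $\|f(z)-Sh^k(z)\|\lesssim\sqrt r$ on $Z$.

For $f=u^{k-1}$ the same argument applies, starting from $\mathcal G[f]=\frac12\mathcal G[h^k]+O(\varsigma)$ entrywise.

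**Extending to $X_t$.** Write $x=\sum_z\lambda_zz$ as in Definition 4. Taking the inner product with $x$ gives $1\le\sum_z\lambda_z\le1+\eta^2$. In each hidden layer,

$$u^l(x)-\sum_z\lambda_zu^l(z)=Q^l(x)\Big(h^l(x)-\sum_z\lambda_zh^l(z)\Big)+\sum_z\lambda_z\big(Q^l(x)-Q^l(z)\big)h^l(z).$$

Where the gates differ, $|h_j^l(z)|\le|h_j^l(z)-h_j^l(x)|$. By Lemma 1(3,4) and (5), the last sum is therefore $\lesssim\rho^{3/2}$. Induction gives

$$\Big\|h^k(x)-\sum_z\lambda_zh^k(z)\Big\|\lesssim\rho^{3/2}.$$

For each $z$ in the combination, we also have $\|v^p(x)-v^p(z)\|\le C\rho$. By flatness, $\|(Q^l(x)-Q^l(z))v^l(z)\|\lesssim\sqrt\rho$. Induction gives $\|f(x)-f(z)\|\lesssim\sqrt\rho$, and this also holds for the Lipschitz map $u^{k-1}$. Altogether,

$$\|f(x)-Sh^k(x)\|\lesssim\sqrt\rho+\sqrt r+\rho^{3/2}/r\lesssim\sqrt r.\qquad∎$$

#### A.2.4 Controlling the Velocities During Training

Interpolate linearly between the iterates up to snapshot $t'$, and parametrize this path by its length $s\le\tau$. A subscript $s$ refers to this path. For almost every $s$, the hidden weights have velocity $\sum_j\alpha_jg_{a_j}$ with $\sum_j|\alpha_j|\le1$, where the gradients are evaluated at earlier points of the path.

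**Lemma 4.** *On the events above, for every $x\in X$, every hidden layer $l$ and almost every $s$,*

$$\Big\|\dot u_s^l(x)-\sum_j\alpha_jQ^l(x)v_{a_j}^l(x)\Big\|\lesssim\sqrt\rho.$$

*Proof.* While all weights and heads have norm at most 5, we have $\|g_a\|\le C$. Since $\tau\le c_0$, these norm bounds persist along the whole path. All weights, heads and activations are then $C$-Lipschitz in $s$.

Let χ be the largest fraction of gates that differ from their initial values, over all $s$, all $x\in X$ and all hidden layers. With gates evaluated at $x'$,

$$b_s^{l-1}-b^{l-1}=(W_s^l-W^l)^\top Q_s^lb_s^l+W^{l\top}Q_s^l(b_s^l-b^l)+W^{l\top}(Q_s^l-Q^l)b^l.$$

We have $\|b_s^q-b^q\|\le\tau$, and each $b^l$ is flat. By (5) and induction, every gradient along the path is within $\lesssim\sqrt\chi+\rho$ of its initial value.

The vector $V^l=\sum_j\alpha_jv_{a_j}^l(x)$ is flat. Almost everywhere, we have $\dot h_s^l=W_s^l\dot u_s^{l-1}+\dot W_s^lu_s^{l-1}$ and $\dot u_s^l=Q_s^l\dot h_s^l$. The vectors $V^l$ satisfy the same recursion with all weights, gates, activations and gradients at their initial values. Also,

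$$\dot u_s^l-Q^lV^l=Q_s^l(\dot h_s^l-V^l)+(Q_s^l-Q^l)V^l.$$

By (5) and induction on $l$,

$$\|\dot h_s^l-V^l\|+\|\dot u_s^l-Q^lV^l\|\lesssim\sqrt\chi+\rho.\tag{7}$$

It remains to bound χ. Integrating (7) and using the flatness of $V^l$, we can write $h_s^l(x)-h^l(x)=y'+y''$ with

$$\|y'\|_\infty\le\Lambda\rho/\sqrt m,\qquad\|y''\|\le\Lambda\rho(\sqrt\chi+\rho),\qquad1\le\Lambda\lesssim1.$$

If gate $j$ has changed, then either $|h_j^l(x)|\le3\Lambda\rho/\sqrt m$ or $|y_j''|>2\Lambda\rho/\sqrt m$. By Lemma 1(2),

$$\chi\le C\Lambda\rho+\tfrac14(\sqrt\chi+\rho)^2\le C\Lambda\rho+\tfrac12\chi+\tfrac12\rho^2.$$

Thus $\chi\lesssim\rho$, and (7) proves the lemma. ∎

#### A.2.5 Inverting the Accumulated Map

For $s_1\le s_2$,

$$h_{s_2}^k-h_{s_1}^k=W_{s_2}^k\int_{s_1}^{s_2}\dot u_s^{k-1}\,ds+(W_{s_2}^k-W_{s_1}^k)u_{s_1}^{k-1}.$$

Apply Lemmas 4 and 3 to the integrand. For the second term, use $\|u_{s_1}^{k-1}-u^{k-1}\|\le C\tau$ and Lemma 3. For every $r\in[\rho,1/2]$ we obtain, on $X_t$,

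$$h_{s_2}^k(x)-h_{s_1}^k(x)=Sh^k(x)+e(x),\qquad\|S\|\le\frac{\Lambda(s_2-s_1)}r,\qquad\|e(x)\|\le\Lambda(s_2-s_1)\sqrt r.$$

Here $S$ does not depend on $x$, and $1\le\Lambda\lesssim1$ does not depend on $r$. Choose $r=4\Lambda\rho$, which is at most $1/2$ when $c_0$ is small.

Let $(S,e)$ correspond to the interval between the two snapshots. Let $(S',e')$ correspond to the interval from initialization to snapshot $t'$. Then

$$\|S\|\le\Lambda\varepsilon/r\le\tfrac14,\qquad\|S'\|\le\tfrac14,\qquad\|e'(x)\|\le\tfrac14r^{3/2}.$$

Put $T=I-S(I+S')^{-1}$, so that $\|T-I\|\le1/3$. Since $h_{t'}^k=(I+S')h^k+e'$,

$$\|Th_{t'}^k(x)-h_t^k(x)\|=\|e(x)-S(I+S')^{-1}e'(x)\|\le\tfrac43\Lambda\varepsilon\sqrt r\lesssim\varepsilon\sqrt\rho.$$

Finally, $R^k\ge\sqrt2-C(\varsigma+\tau)\ge1$ by Lemma 1(1). This proves (4). ∎

### A.3 Proof of Theorem 3

For a small $s>0$, let $x_\lambda=e_1+\lambda se_2$. The inputs are the normalizations of $x_0,x_{1/2},x_1$. By homogeneity we may work with the unnormalized points, at the cost of a factor of at most $\sqrt2$ in lengths and errors.

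Write $\partial f=f(x_0)-2f(x_{1/2})+f(x_1)$. If $h_{t'}^k$ is affine on the segment $[x_0,x_1]$, then $\partial(Th_{t'}^k)=0$ for every $T$. Hence

$$D^k\ge\|\partial h_t^k\|/(4\sqrt2).\tag{8}$$

We will make the old network bend on this segment and the new network affine on it. All weights stay within $C\tau$ (or δ) of their initial values. So w.h.p. $R^k\le C$, and all activations on the segment have norm in $[1/2,2]$.

#### A.3.1 Bending the Old Representation

Let $s=\varepsilon/(C_2\log^2m)$ with $C_2$ large, and let $J=\lfloor\tau/(2s)\rfloor$. Take $J$ steps $-s\,g_{(1,1,1,x_0)}$, and call the result $h_t$.

Let $A_j,B_j,\beta_j$ be $\sqrt m$ times the initial entries $W_{j1}^1,W_{j2}^1,H_{1j}^1$. These are independent $N(0,2)$ variables. Each step subtracts $s\beta_j$ from the current value of $A_j$ as long as that value is positive. Suppose that

$$\beta_j\in[2,3],\qquad B_j\in[1,2],\qquad A_j\in is\beta_j-sB_j\big[\tfrac14,\tfrac34\big]\ \text{ for some }1\le i\le J.$$

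Then neuron $j$ stops after step $i$, with its kink in the middle half of the segment. So $|(\partial u_t^1)_j|\ge s/(4\sqrt m)$.

The $J$ intervals are disjoint, lie in $[0,1]$, and have total length at least $\tau/8$. The event therefore has probability at least $c_0\tau$, independently over $j$. By Chernoff's bound, $\|\partial u_t^1\|\ge c_0s\sqrt\tau$ w.h.p.

This bound passes through the higher layers. Fix $u=u_t^{l-1}$, and let $w$ be an independent Gaussian row. The function $\Phi(w)=\partial\phi(\langle w,u\rangle)$ satisfies

$$\Phi(w)-\Phi(-w)=\langle w,\partial u\rangle.$$

By the symmetry of $w$, each of $|\Phi(w)|$ and $|\langle w,\partial u\rangle|$ is at least $\|\partial u\|/(2\sqrt m)$ with probability at least $1/5$. All rows above layer 1 are independent of their inputs, except the first row of $W^2$ when $L=2$, which we ignore. Chernoff's bound in each layer gives, w.h.p.,

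$$\|\partial h_t^k\|\ge c_0\|\partial u_t^1\|.\tag{9}$$

#### A.3.2 Straightening the New Representation

We treat the layers $p=1,\dots,k-1$ in order. Suppose the current $u^{p-1}$ is affine on the segment, with endpoint values $y_0,y_1$. Then $\|y_1-y_0\|\le Cs$ and $\langle y_0,y_1\rangle\ge0$. For a row $w_j$ of $W^p$ and $e\in\{0,1\}$, call $\sqrt m\langle w_j,y_e\rangle$ the *value* of neuron $j$ at $x_e$.

Let $M=\lceil C\log m\rceil$ and $\Lambda=C\sqrt{\log m}$. W.h.p., the following hold for every $j$.

- The two endpoint values differ by at most $\Lambda s$. For $p=1$ the difference is $sB_j$. For $p>1$ the matrix $W^p$ is still at initialization and is independent of $y_0,y_1$.
- The number $\beta_j^*=\sqrt m\max_{i\le M}H_{ij}^p$ lies in $[1,\Lambda]$.

A *sweep* of size σ at $x_e$ consists of two steps for each $i\le M$. The first is $-\sigma\|y_e\|^{-2}g_{(p,p,i,x_e)}$. The second has the opposite coefficient, with the gradient evaluated at the new iterate.

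A neuron whose value at $x_e$ lies in $(0,\sigma\beta_j^*]$ is switched off there by one of the first steps, and it never moves again during the sweep. Its row changes by $-\lambda y_e/(\sqrt m\|y_e\|^2)$ for some $0<\lambda\le\sigma\Lambda$. Every other row ends exactly where it began.

First sweep at $x_0$ with $\sigma_0=3\Lambda^2s$. Afterwards, each neuron is of one of two types:

1. Its value exceeds $\sigma_0$ at $x_0$, and hence exceeds $2\Lambda^2s$ at $x_1$.
2. Its value is nonpositive at $x_0$, and at most $\Lambda s+C\sigma_0\Lambda s\le2\Lambda s$ at $x_1$.

Next sweep at $x_1$ with $\sigma_1=2\Lambda s$. Neurons of the first type are unchanged. Those of the second type become nonpositive at $x_1$. They remain nonpositive at $x_0$, because $\langle y_0,y_1\rangle\ge0$. No neuron now changes sign on the segment, so $u^p$ is affine there.

All sweeps together have length at most $CM\Lambda^2s\le\varepsilon$ when $C_2$ is large. The whole run has length at most $\tau/2+\varepsilon\le\tau$. The resulting $h_{t'}^k$ is affine on the segment, so (8) and (9) prove part (a).

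#### A.3.3 General Weight Perturbations

Take $s=c_1\delta^{2/3}$ with $c_1$ small, and let $h_t$ be the initial network. W.h.p., at least $c_0sm$ first-layer neurons have $B_j\in[1,2]$ and $-A_j\in sB_j[\frac14,\frac34]$. By (9), $\|\partial h_t^k\|\ge c_0s^{3/2}$.

Again treat $p=1,\dots,k-1$ in order. For each neuron that changes sign on the segment, move its row along $y_0$ until its value at $x_0$ is zero. This makes $u^p$ affine on the segment.

Given the lower layers, the endpoint values before this change are $A$ and $(1+\alpha)A+\xi$. Here $A$ and ξ are independent centered Gaussians, $\operatorname{Var}A\asymp1$, $\operatorname{Var}\xi\le Cs^2$ and $|\alpha|\le Cs$. A sign change forces $|A|\le2|\xi|$. So the expected squared Frobenius norm of the change is at most

$$C\,\mathbb E\big[A^2\mathbf 1\{|A|\le2|\xi|\}\big]\le Cs^3.$$

For small $c_1$, Markov's inequality shows that all these changes have norm at most δ with probability at least $3/4$. Part (b) now follows from (8). ∎

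### A.4 Proof of Equation (2)

For the first choice, take $Z=X_t$.

For the second, put $\delta=\eta/3$. Let $Z$ be a maximal δ-separated subset of the unit sphere of the subspace. Comparing volumes in a spherical shell gives

$$|Z|\le2d(1+2/\delta)^{d-1}\le(28/\eta)^{d-1}.$$

With the stated η, this implies $|Z|\log(mn)\le m\eta^6$.

Suppose some $x\in X_t$ is outside the cone generated by the points of $Z$ within distance η of it. Then some unit vector $w$ in the subspace has $\langle w,x\rangle>0$ and $\langle w,z\rangle\le0$ for all those points. Move from $x$ towards $w$ along the sphere by the angle $2\delta$, stopping at $w$ if it is reached first. The resulting point $y$ satisfies $\langle w,y\rangle\ge\sin2\delta>\delta$. A point $z\in Z$ within distance δ of $y$ then has $\langle w,z\rangle>0$ and $\|z-x\|\le\eta$. This is a contradiction. ∎
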